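\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\iprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ball}{\mathbf B}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vr}{vr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{Problem}{Problem}[section]

\title[Return of the cube]{Optimal no-dimensional Helly and Carath\'eodory bounds. Return of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the optimal error in the no-dimensional Helly theorem for every Banach space, of finite or infinite dimension. Up to absolute constants in the value and in the index $k$, it is the reciprocal of the least Banach--Mazur distance from a $k$-dimensional quotient of the space to the cube. The proof sparsifies a convex combination in a single step, by means of mixed volumes with a simplex.

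As applications, we show that an approximate Radon theorem implies an approximate Carath\'eodory theorem with almost the same error, that the no-dimensional Helly and Carath\'eodory theorems both hold at the Euclidean rate exactly in weak Hilbert spaces, and that the optimal local-to-global error for quantum feasibility is equivalent to the optimal bias of quantum random access codes.
\end{abstract}

\maketitle

\section{Introduction}

The no-dimensional theorems of Adiprasito, B\'ar\'any, Mustafa, and Terpai \cite{ABMT} trade the dimension in the theorems of Helly and Carath\'eodory for an error term. Ivanov \cite{IvaA} described this error in a real Banach space $X$, with unit ball $\ball_X$, by two sequences. We always take their optimal values.
\begin{itemize}
\item The \emph{Helly sequence} $r_k(X)$ is the infimum of the numbers $r$ with the following property. If every $k$ or fewer members of a finite family of convex sets have a common point in $\ball_X$, then some point is within distance $r$ of all the members.
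\item The \emph{Carath\'eodory sequence} $R_k(X)$ is the infimum of the numbers $R$ with the following property. If $Q\subset\ball_X$ and $0\in\conv Q$, then $\norm{x_1+\dots+x_k}\le kR$ for some $x_1,\dots,x_k\in Q$, not necessarily distinct.
\end{itemize}

In a Hilbert space both sequences are at most $1/\sqrt k$. The general estimates known so far are phrased in terms of Rademacher type. Maurey's lemma \cite{PisM} gives $R_k(X)=O(k^{1/p-1})$ if $X$ has type $p$. Ivanov \cite{IvaB} proved the same bound for $r_k(X)$ if $X^*$ has type $p$, and showed that $r_k(X)\to0$ exactly for spaces of non-trivial type. Ivanov and Kadets \cite{IK} showed that bounds of this kind have the right order in infinite dimensions when the supremal type is attained. These results do not determine the sequence in general. For instance, they do not see Helly's theorem itself, which says that $r_k(X)=0$ for $k>\dim X$.

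We ask the following question: \emph{which quantity plays the role of the dimension in Helly's theorem when an error is allowed?} The answer is a quantitative form of linear independence. For a nonzero Banach space $Y$ put
\[
\beta_k(Y):=\sup_{y_1,\dots,y_k\in\ball_Y}\ \min_{\norm{\alpha}_1=1}\ \norm{\alpha_1y_1+\dots+\alpha_ky_k}.
\]
This sequence is nonincreasing, $\beta_1=1$, and it vanishes for $k>\dim Y$. For $k\le\dim Y$, the number $1/\beta_k(Y)$ is the infimum of the Banach--Mazur distances from $k$-dimensional subspaces of $Y$ to $\ell_1^k$. Dually, $1/\beta_k(X^*)$ is the infimum of the distances from $k$-dimensional quotients of $X$ to $\ell_\infty^k$.

\begin{thm}[The Helly sequence of an arbitrary space]\label{thm:helly}
There is an absolute constant $C\in\mathbb N$ such that for every Banach space $X$ and every $k\ge1$,
\[
r_k(X)\ \ge\ \tfrac12\,\beta_{2k}(X^*)
\qquad\text{and}\qquad
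r_{Ck}(X)\ \le\ 3\,\beta_k(X^*).
\]
\end{thm}

The first inequality is elementary. The second one says that cubes are the only obstruction. It comes from a statement that involves neither a norm nor any symmetry.

By a \emph{body} we mean a nonempty compact convex set, possibly with empty interior. We write $[m]:=\{1,\dots,m\}$, and $P_J\colon\R^m\to\R^J$ is the coordinate projection. For a body $K\subset\R^m$ let
\[
s_k(K):=\max\bigl\{s\ge0:\ P_JK\text{ contains a translate of }[0,s]^J\text{ for some }J\subset[m],\ |J|=k\bigr\},
\]
with $s_k(K):=0$ for $k>m$. This is the inverse function of the combinatorial (fat-shattering) dimension of $K$.

\begin{thm}[Sparsification at the scale of the largest cube]\label{thm:main}
For every $\eta\in(0,1]$ there is an integer $C_\eta=O(\eta^{-2}\ln(2/\eta))$ with the following property. Let $K\subset\R^m$ be a body, let $\lambda\in\R^m$ be a probability vector, and let $k\ge1$. Then there is a probability vector $w\in\R^m$ with at most $C_\eta k$ nonzero coordinates such that
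\[
\iprod{w-\lambda}{f}\ \le\ (1+\eta)\,s_k(K)\qquad\text{for all }f\in K.
\]
\end{thm}

The factor $1+\eta$ cannot be replaced by a number smaller than $1$, whatever the constant $C_\eta$. To see this, take $K=[0,1]^m$, the uniform vector $\lambda$, and $m\to\infty$.

Two earlier approaches come close to Theorem~\ref{thm:main}. The first is random sampling. Its error is controlled by the combinatorial dimension, by the theorems of Mendelson and Vershynin \cite{MV} and of Rudelson and Vershynin \cite{RV}. That bound is an integral over scales up to the size of $K$, so it grows when $K$ is long in a few directions. The second is repeated halving of the support by discrepancy methods, used for Carath\'eodory's problem by Reis and Rothvoss \cite{RR}. Dadush, Nikolov, Talwar, and Tomczak-Jaegermann \cite{DNTT} showed that one partial coloring step is governed by volumes, but the errors of successive steps add up. These approaches give sharp orders under regularity assumptions on the decay of the sequences involved. Theorem~\ref{thm:main} uses the single number $s_k(K)$, needs no regularity and no bound on the size of $K$, and has the optimal constant in front.

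\subsection{Applications}

Radon's lemma implies Carath\'eodory's theorem by removing points one at a time. If the Radon partitions are only approximate, each removal creates a new error. Nevertheless, the error has to be paid only once.

\begin{thm}[Approximate Radon implies approximate Carath\'eodory]\label{thm:radon}
Let $Q$ be a subset of a normed space, $k\ge2$, and $\varepsilon\ge0$. Suppose that every $k$-point subset of $Q$ contains two disjoint nonempty subsets whose convex hulls are at distance at most $\varepsilon$. Then, for every $\eta\in(0,1]$, every point of $\conv Q$ is within distance $(1+\eta)\varepsilon$ of the convex hull of at most $C_\eta k$ points of $Q$.
\end{thm}

By Kwapie\'n's theorem, $X$ is isomorphic to a Hilbert space if both $X$ and $X^*$ have type $2$. One might therefore expect the two Euclidean no-dimensional theorems to characterize Hilbert spaces. In fact they characterize the strictly larger class of weak Hilbert spaces of Pisier (see Section~\ref{sec:tools}).

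\begin{thm}[Spaces with the Euclidean rate]\label{thm:weak}
Let $X$ be a Banach space.
\begin{enumerate}
\item[\textup{(i)}] $R_k(X)=O(k^{-1/2})$ if and only if $X$ has weak type $2$.
\item[\textup{(ii)}] $r_k(X)=O(k^{-1/2})$ if and only if $X^*$ has weak type $2$.
\item[\textup{(iii)}] Both estimates hold if and only if $X$ is a weak Hilbert space.
\end{enumerate}
\end{thm}

In \cite{IvaA}, local-to-global estimates with error $21\sqrt{\ln d/k}$ were obtained for Chebyshev regression over the unit ball of $\ell_1^d$ and for $d\times d$ density matrices, by passing to a nearby uniformly convex norm. The next theorem applies to any convex constraint and adapts to the given measurements.

\begin{thm}[Local-to-global regression over an arbitrary body]\label{thm:regression}
Let $B\subset\R^d$ be a body, $a_1,\dots,a_m\in\R^d$, $b\in\R^m$, $t\ge0$, and $\eta\in(0,1]$. Put $K:=\{(\iprod{a_i}{x})_{i\in[m]}:x\in B\}$. Suppose that every $C_\eta k$ or fewer of the inequalities $|\iprod{a_i}{x}-b_i|\le t$ have a common solution in $B$. Then there is $x\in B$ with
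\[
\max_{i\in[m]}|\iprod{a_i}{x}-b_i|\ \le\ t+(1+\eta)\,s_k(K).
\]
\end{thm}

For density matrices the worst case has an operational meaning. Let $h(k,d)$ be the least number with the following property, for all Hermitian $d\times d$ contractions $A_1,\dots,A_m$, all $b\in\R^m$, and all $t\ge0$. If every $k$ or fewer of the inequalities $|\mathrm{Tr}(A_i\rho)-b_i|\le t$ are satisfied by a density matrix, then a single density matrix satisfies all of them with $t+h(k,d)$ in place of $t$.

Let $\gamma(k,d)$ be the largest $\gamma$ for which there are Hermitian contractions $A_1,\dots,A_k$ and density matrices $\rho_\epsilon$, $\epsilon\in\{\pm1\}^k$, all of size $d\times d$, such that $\epsilon_i\mathrm{Tr}(A_i\rho_\epsilon)\ge\gamma$ for all $i$ and $\epsilon$. Thus $(1+\gamma(k,d))/2$ is the best worst-case success probability of a \emph{quantum random access code} \cite{ANTV} that stores $k$ bits in dimension $d$.

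\begin{thm}[Quantum feasibility and random access codes]\label{thm:quantum}
With $C$ as in Theorem~\ref{thm:helly}, for all $k,d\ge1$,
\[
h(k,d)\ \ge\ \tfrac12\,\gamma(2k,d)\qquad\text{and}\qquad h(Ck,d)\ \le\ 6\,\gamma(k,d).
\]
\end{thm}

A related link between such codes and matrix discrepancy was found by Hopkins, Raghavendra, and Shetty \cite{HRS}.

Section~\ref{sec:tools} lists the known results that we use. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:trick} and~\ref{sec:cube}. The remaining theorems are derived from it in the last two sections.

\section{Definitions and results from convexity and Banach space theory}\label{sec:tools}

For a body $A\subset\R^m$ and $J\subset[m]$ we write $v_J(A):=\vol_{|J|}(P_JA)$, with $v_\emptyset(A):=1$. Adding one segment at a time gives
\begin{equation}\label{eq:box}
\vol_m\Bigl(A+\prod_{i\in[m]}[0,t_i]\Bigr)=\sum_{J\subset[m]}v_J(A)\prod_{i\notin J}t_i .
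\end{equation}
The next two facts about a body $L\subset\R^J$ follow by comparing support functions.
\begin{enumerate}
\item[(F1)] If $L$ contains a translate of $[0,s]^J$, then $s\norm{\alpha}_1\le\max_{z,z'\in L}\iprod{\alpha}{z-z'}$ for all $\alpha\in\R^J$.
\item[(F2)] Let $c\in\R^J$. Suppose that for every $I\subset J$ there is $z\in L$ with $z_i\ge c_i+s$ for $i\in I$ and $z_i\le c_i$ for $i\notin I$. Then $L\supset c+[0,s]^J$.
\end{enumerate}

We denote the mixed volume by $V$, and $A[j]$ means that $A$ is repeated $j$ times. Mixed volumes are nonnegative, multilinear, translation invariant, and continuous. We write $h_A$ for the support function of $A$ and $A^u$ for the face of $A$ with outer normal $u$. The following formula can be found in \cite[Section~5.1]{Sch}.

\begin{prp}\label{prp:mixed}
Let $A,\Delta\subset\R^N$ be polytopes, let $L\subset\R^N$ be a body, and let $0\le j\le N-1$. Then
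\[
V(L,A[j],\Delta[N-1-j])=\frac1N\sum_{|u|=1}h_L(u)\,V_{u^\perp}\bigl(A^u[j],\Delta^u[N-1-j]\bigr),
\]
where $V_{u^\perp}$ is the $(N-1)$-dimensional mixed volume. Only finitely many terms are nonzero, and a term vanishes if $\dim\Delta^u<N-1-j$.
\end{prp}

Next we need a B\'ezout inequality for mixed volumes. Inequalities of this kind, and their derivation from algebraic geometry, appear in the work of Soprunov and Zvavitch \cite{SZ}. We recall the argument for the form that we use.

\begin{prp}\label{prp:bezout}
Let $\Delta\subset\R^N$ be an $N$-dimensional simplex, let $A,B\subset\R^N$ be bodies, and let $i+j\le N$. Then
\[
V(A[i],B[j],\Delta[N-i-j])\,\vol(\Delta)\ \le\ V(A[i],\Delta[N-i])\,V(B[j],\Delta[N-j]).
\]
\end{prp}

\begin{proof}
By affine invariance, continuity, and homogeneity, we may assume that $\Delta=\conv\{0,e_1,\dots,e_N\}$ and that $A,B$ are full-dimensional lattice polytopes. Let $U\subset(\mathbb C^*)^N$ be the common zero set of $i$ generic Laurent polynomials with Newton polytope $A$. Let $U'$ be defined in the same way by $j$ generic polynomials with Newton polytope $B$. These sets have pure codimensions $i$ and $j$.

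Bernstein's theorem \cite{Ber} states that $N$ generic Laurent polynomials with Newton polytopes $A_1,\dots,A_N$ have exactly $N!\,V(A_1,\dots,A_N)$ common zeros in $(\mathbb C^*)^N$. A generic affine function has Newton polytope $\Delta$. Hence the projective closures of $U$ and $U'$ have degrees $N!\,V(A[i],\Delta[N-i])$ and $N!\,V(B[j],\Delta[N-j])$. Moreover, $U\cap U'$ meets a generic affine subspace of dimension $i+j$ in exactly $N!\,V(A[i],B[j],\Delta[N-i-j])$ points. These points are isolated in the intersection of the three projective closures. By B\'ezout's inequality \cite[Example~12.3.1]{Ful}, their number is at most the product of the degrees. Since $\vol(\Delta)=1/N!$, this is the claim.
\end{proof}

The next inequality is due to Rogers and Shephard \cite{RS}.

\begin{prp}\label{prp:rs}
Let $L\subset\R^q\times\R^j$ be a body, and let $P$ be the projection onto $\R^q$. For every $\xi\in PL$,
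\[
\vol_q(PL)\,\vol_j(L\cap P^{-1}\xi)\ \le\ \binom{q+j}{j}\vol_{q+j}(L).
\]
\end{prp}

A family of sets \emph{shatters} a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. We use the edge bound of Haussler, Littlestone, and Warmuth \cite{HLW}.

\begin{prp}\label{prp:hlw}
Let $\mathcal F$ be a finite family of sets that shatters no set of size $k$. Then at most $(k-1)|\mathcal F|$ unordered pairs of members of $\mathcal F$ differ in exactly one element.
\end{prp}

The remaining facts are needed only for Theorem~\ref{thm:weak}. The \emph{volume ratio} of a $d$-dimensional space $E$ is $\vr(E):=(\vol\ball_E/\vol\mathcal E)^{1/d}$, where $\mathcal E\subset\ball_E$ is the ellipsoid of maximal volume. Weak type $2$ was introduced by Milman and Pisier \cite{MP}. The reader may take the following characterizations, for which we refer to \cite[Chapters~10--12]{PisV}, as definitions.

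\begin{prp}\label{prp:weak}
\begin{enumerate}
\item[\textup{(i)}] A space $Y$ has weak type $2$ if and only if it does not contain the spaces $\ell_1^k$ uniformly and the finite-dimensional subspaces of $Y^*$ have uniformly bounded volume ratios. In this case $\vr(E^*)$ is also bounded uniformly over the finite-dimensional subspaces $E\subset Y$.
\item[\textup{(ii)}] A space $X$ is a weak Hilbert space if and only if both $X$ and $X^*$ have weak type $2$.
\end{enumerate}
\end{prp}

The $2$-convexified Tsirelson space is a weak Hilbert space that is not isomorphic to a Hilbert space \cite[Chapter~13]{PisV}.

\section{A trick for sparsifying in one step}\label{sec:trick}

Fix a probability vector $\lambda\in\R^m$ with positive coordinates. Put $N:=m-1$ and $\one:=(1,\dots,1)$, and define
\[
H:=\lambda^\perp,\qquad \pi f:=f-\iprod{\lambda}{f}\one\in H,\qquad \Delta:=\{z\in H:\ z_i\le1\text{ for all }i\in[m]\}.
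\]
The set $\Delta$ is an $N$-dimensional simplex with vertices $\one-e_i/\lambda_i$, and the origin lies in its relative interior. For a body $A\subset\R^m$ put
\[
V_j(A):=\frac{V(\pi A[j],\Delta[N-j])}{\vol_H(\Delta)},\qquad Z(A):=\sum_{j=0}^N\frac{V_j(A)}{j!},
\]
where the mixed volumes are taken in $H$. Note that $V_0(A)=1$ and $V_j(tA)=t^jV_j(A)$ for $t>0$.

\subsection{Sparse vectors as normals to large faces}

We call a probability vector \emph{$n$-sparse} if it has at most $n$ nonzero coordinates. The idea is that such vectors are the normals to the faces of $\Delta$ of codimension at most $n$, and a mixed volume with many copies of $\Delta$ sees no other normals.

\begin{lem}\label{lem:ratio}
Let $n\le N$ and $\rho>0$. Suppose that a body $K\subset\R^m$ satisfies $\max_{f\in K}\iprod{w-\lambda}{f}\ge\rho$ for every $n$-sparse $w$. Then
\[
V_{j+1}(K)\ge\rho\,V_j(K)\qquad\text{for }0\le j<n.
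\]
\end{lem}

\begin{proof}
Approximating $K$ from outside, we may assume that it is a polytope. Let $u\in H$ be a unit vector with $\dim\Delta^u\ge N-1-j$. The face $\Delta^u$ lies in at most $j+1\le n$ of the facets $\{z_i=1\}$, and $u$ is a nonnegative combination of their outer normals. Hence there are $c>0$ and an $n$-sparse $w$, supported on the indices of these facets, such that $\iprod uz=c\iprod wz$ for all $z\in H$. Therefore
\[
h_\Delta(u)=c,\qquad h_{\pi K}(u)=c\max_{f\in K}\iprod{w-\lambda}{f}\ge\rho\,h_\Delta(u).
\]
Now apply Proposition~\ref{prp:mixed} with $A=\pi K$, once for $L=\pi K$ and once for $L=\Delta$, and compare the sums term by term.
\end{proof}

\subsection{Properties of the generating function}

By Lemma~\ref{lem:ratio}, if there is no good sparse vector, then $Z(tK)$ grows quickly with $t$. To bound this growth from above we need three properties of $Z$.

Normalize the Lebesgue measure on $H$ so that the map $(z,c)\mapsto z+c\one$ from $H\times\R$ to $\R^m$ preserves measure. Let $g(z):=\max_iz_i$ be the gauge of $\Delta$ on $H$, and put
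\[
\varphi_A(y):=\max_{f\in A}e^{-g(y-\pi f)}\quad(y\in H),\qquad \lambda^J:=\prod_{i\in J}\lambda_i.
\]

\begin{lem}\label{lem:Z}
For all bodies $A,B\subset\R^m$,
\begin{enumerate}
\item[\textup{(i)}] $Z(A)=\lambda^{[m]}\int_H\varphi_A(y)\,dy$;
\item[\textup{(ii)}] $Z(A)\le\sum_{J\subset[m]}\lambda^Jv_J(A)$;
\item[\textup{(iii)}] $Z(A+B)\le Z(A)\,Z(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\varphi_A\le1$ and $\{\varphi_A\ge e^{-r}\}=\pi A+r\Delta$ for $r\ge0$. Expanding the volume of this set in mixed volumes gives
\[
\int_H\varphi_A=\int_0^\infty e^{-r}\vol_H(\pi A+r\Delta)\,dr=N!\,\vol_H(\Delta)\,Z(A).
\]
The simplex $\conv\{0,-e_1/\lambda_1,\dots,-e_m/\lambda_m\}$ has volume $1/(m!\,\lambda^{[m]})$. It is the cone with apex $0$ over $\Delta-\one$, so its volume also equals $\vol_H(\Delta)/m$. Thus $N!\,\vol_H(\Delta)=1/\lambda^{[m]}$.

(ii) For every body $L\subset\R^m$ we have $\vol_m(L+[0,\tau]\one)=\vol_m(L)+\tau\vol_H(\pi L)$. Since $[0,\tau]\one\subset[0,\tau]^m$, comparison with \eqref{eq:box} as $\tau\to0$ yields
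\begin{equation}\label{eq:shadow}
\vol_H(\pi L)\le\sum_{i\in[m]}v_{[m]\setminus\{i\}}(L).
\end{equation}
Let $E_1,\dots,E_m$ be independent exponential random variables with means $1/\lambda_i$, and let $\Pi:=\prod_i[0,E_i]$. Fix $y\in H$ and $f\in A$, and put $z:=y-\pi f$ and $p:=g(z)\one-z$. The coordinates of $p$ are nonnegative and $\iprod\lambda p=g(z)$, so $\mathbb P(p\in\Pi)=e^{-g(z)}$. Also $y=\pi(f-p)$. Maximizing over $f$, we obtain
\[
\varphi_A(y)\le\mathbb P\bigl(y\in\pi(A-\Pi)\bigr).
\]
Integrate over $y$, and use (i), \eqref{eq:shadow}, and \eqref{eq:box}:
\[
Z(A)\le\lambda^{[m]}\sum_{i\in[m]}\mathbb E\,v_{[m]\setminus\{i\}}(A-\Pi)
=\sum_{i\in[m]}\lambda_i\sum_{J\not\ni i}\lambda^Jv_J(A)\le\sum_J\lambda^Jv_J(A).
\]

(iii) By multilinearity and Proposition~\ref{prp:bezout}, $V_l(A+B)\le\sum_{i+j=l}\binom li V_i(A)V_j(B)$. Divide by $l!$ and sum over $l$.
\end{proof}

\section{Return of the cube}\label{sec:cube}

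\subsection{Bodies without large cubes}

Volume has been related to cubes in coordinate projections by counting lattice cells in \cite{Ver,RV}. We need a version that compares two consecutive dimensions. It is a continuous form of Proposition~\ref{prp:hlw}.

\begin{lem}\label{lem:edges}
For every body $K\subset\R^m$, every $k\ge1$, and every nonempty $T\subset[m]$,
\[
(|T|-k+1)\,v_T(K)\ \le\ s_k(K)\sum_{i\in T}v_{T\setminus\{i\}}(K).
\]
\end{lem}

\begin{proof}
It suffices to prove this with an arbitrary $s>s_k(K)$ in place of $s_k(K)$. By scaling we may take $s=1$. For $u\in[0,1)^T$ let $G_u:=P_TK\cap(u+\Z^T)$, and join two points of $G_u$ by an edge if they differ by a basis vector.

To $z\in G_u$ assign the set $\{(i,c)\in T\times\Z:\ z_i>u_i+c\}$. This assignment is injective, and the endpoints of an edge receive sets that differ in exactly one element. A set shattered by this family cannot contain two elements with the same index $i$. By (F2), a shattered set of size $k$ would therefore give a unit cube in a $k$-dimensional coordinate projection of $K$, which is impossible. So $G_u$ has at most $(k-1)|G_u|$ edges, by Proposition~\ref{prp:hlw}.

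By convexity, each line in direction $e_i$ meets $G_u$ in a run of consecutive points. Hence there are exactly $|G_u|-|P_{T\setminus\{i\}}G_u|$ edges in direction $e_i$. Consequently,
\[
(|T|-k+1)\,|G_u|\le\sum_{i\in T}\bigl|P_{T\setminus\{i\}}K\cap P_{T\setminus\{i\}}(u+\Z^T)\bigr|.
\]
Averaging over $u$ turns the numbers of lattice points into volumes.
\end{proof}

The volumes $v_J(K)$ themselves may be arbitrarily large. However, they become small once we fix the values of $O(k)$ suitably chosen coordinates. For $S\subset[m]$ and $\xi\in P_SK$ write $K_\xi:=\{f\in K:P_Sf=\xi\}$. If $S=\emptyset$, the only fiber is $K$.

\begin{lem}\label{lem:fibers}
Let $s>s_k(K)$ and $\theta\in(0,1]$. There is a set $S\subset[m]$ of size $q\le2k/\theta$ such that for all $\xi\in P_SK$ and $t>0$,
\[
Z(\pm tK_\xi)\ \le\ \omega(t):=(1+1/\theta)^q\exp\bigl((1+\theta)^2st\bigr).
\]
\end{lem}

\begin{proof}
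Put $\sigma:=(1+\theta)s$, and choose $S\subset[m]$ that maximizes $v_S(K)/\sigma^{|S|}$. Let $q:=|S|$. Comparison with the empty set shows that $v_S(K)>0$. By maximality, $v_{S\setminus\{i\}}(K)\le v_S(K)/\sigma$ for $i\in S$. If $q\ge1$, Lemma~\ref{lem:edges} gives $q-k\le q/(1+\theta)$. Thus $q\le2k/\theta$.

Let $J\subset[m]$ and $j:=|J|$. If $J$ meets $S$, then $v_J(K_\xi)=0$. Otherwise, Proposition~\ref{prp:rs} for $L=P_{S\cup J}K$ and the maximality of $S$ give
\[
v_J(K_\xi)\le\binom{q+j}{j}\frac{v_{S\cup J}(K)}{v_S(K)}\le\binom{q+j}{j}\sigma^j\le(1+1/\theta)^q(1+\theta)^j\sigma^j.
\]
The last step is the inequality $\binom{q+j}{j}x^j(1-x)^q\le1$ at $x=1/(1+\theta)$. Since $\sum_{|J|=j}\lambda^J\le1/j!$ and $v_J(-A)=v_J(A)$, the claim follows from Lemma~\ref{lem:Z}(ii).
\end{proof}

\begin{lem}\label{lem:growth}
In the setting of Lemma~\ref{lem:fibers}, for all $a,b>0$,
\[
\ln\frac{Z(aK)}{Z(bK)}\ \le\ \frac{2k}{\theta}\ln\Bigl(2\Bigl(1+\frac ab\Bigr)\Bigl(1+\frac1\theta\Bigr)^2\Bigr)+(1+\theta)^2s\,(a+3b).
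\]
\end{lem}

\begin{proof}
Fix $y\in H$, and choose $f\in K$ such that $af$ attains the maximum in the definition of $\varphi_{aK}(y)$. For every $f'\in K$ the point $f'':=(af+bf')/(a+b)$ lies in $K$. With $\xi:=P_Sf''$ we have
\[
af=(a+b)f''-bf'\in(a+b)K_\xi-bK,
\]
and so $\varphi_{aK}(y)\le\varphi_{(a+b)K_\xi-bK}(y)$. As $f'$ runs over $K$, the point $\xi$ runs over a translate of $\frac b{a+b}P_SK$ contained in $P_SK$. Hence
\[
\varphi_{aK}(y)\le\Bigl(1+\frac ab\Bigr)^q\frac1{v_S(K)}\int_{P_SK}\varphi_{(a+b)K_\xi-bK}(y)\,d\xi .
\]
For $q=0$ the average is over a single point. The integrand is upper semicontinuous in $(\xi,y)$, hence measurable. Integrating over $y$ and using Lemma~\ref{lem:Z}(i), (iii) and Lemma~\ref{lem:fibers}, we get
\[
Z(aK)\le(1+a/b)^q\,\omega(a+b)\,Z(-bK).
\]
The same argument for the body $-K$, with the same set $S$ and with $a=b$, gives
\[
Z(-bK)\le2^q\,\omega(2b)\,Z(bK).
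\]
Combine the two inequalities and recall that $q\le2k/\theta$.
\end{proof}

\subsection{Comparing the two growth rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
\theta:=\eta/20,\qquad C_\eta:=\bigl\lceil30\,\theta^{-2}\ln(2/\theta)\bigr\rceil,\qquad n:=C_\eta k.
\]
Deleting the coordinates where $\lambda$ vanishes does not increase $s_k(K)$, so we assume that $\lambda$ is positive. If $m\le n$, take $w=\lambda$. Thus we may assume that $n\le N=m-1$. Let
\[
\rho:=\min_{w\ n\text{-sparse}}\ \max_{f\in K}\iprod{w-\lambda}{f}.
\]
The minimum is attained by compactness. We may assume that $\rho>0$, and it suffices to show that $\rho\le(1+\eta)s$ for every $s>s_k(K)$.

Write $F(t):=Z(tK)=\sum_jV_j(K)t^j/j!$, and define $a$ and $b$ by
\[
sa=6k\,\theta^{-2}\ln(2/\theta),\qquad b=\theta a.
\]
Then $n\ge5sa$ and $e^{-sa}\le\theta$. Apply Lemma~\ref{lem:growth} to the pairs $(a,b)$ and $(ea,b)$. Since $\theta\le1/20$, we have $2(1+e/\theta)(1+1/\theta)^2\le(2/\theta)^3$. So in both cases the first term on the right-hand side is at most $\theta sa$, and we obtain
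\begin{align}
\ln\frac{F(a)}{F(b)}&\le\bigl(\theta+(1+\theta)^2(1+3\theta)\bigr)sa\le(1+7\theta)\,sa,\label{eq:up1}\\
\ln\frac{F(ea)}{F(b)}&\le\bigl(\theta+(1+\theta)^2(e+3\theta)\bigr)sa\le4sa.\label{eq:up2}
\end{align}

Let $t\in[b,a]$. By \eqref{eq:up2}, the terms of high degree contribute little to $F(t)$:
\[
\sum_{j\ge n}V_j(K)\frac{t^j}{j!}\le e^{-n}F(ea)\le e^{-sa}F(b)\le\theta F(t).
\]
Hence Lemma~\ref{lem:ratio} gives
\[
F'(t)\ge\sum_{j<n}V_{j+1}(K)\frac{t^j}{j!}\ge\rho\sum_{j<n}V_j(K)\frac{t^j}{j!}\ge\rho\,(1-\theta)F(t).
\]
Integrating $F'/F$ over $[b,a]$, we find that $\ln(F(a)/F(b))\ge\rho(1-\theta)^2a$. Together with \eqref{eq:up1} this yields
\[
\rho\le\frac{1+7\theta}{(1-\theta)^2}\,s\le(1+20\theta)s=(1+\eta)s.\qedhere
\]
\end{proof}

From now on $C:=C_{1/2}$.

\section{Carath\'eodory-type results and problems}

For points $x_1,\dots,x_m$ of a normed space $X$ consider the body
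\[
K(x_1,\dots,x_m):=\{(\phi(x_i))_{i\in[m]}:\ \phi\in\ball_{X^*}\}.
\]
Its support function is $\alpha\mapsto\norm{\sum_i\alpha_ix_i}$. By (F1), if its projection onto $\R^J$ contains a cube of side $s$, then
\begin{equation}\label{eq:width}
s\norm{\alpha}_1\le2\Bigl\|\sum_{i\in J}\alpha_ix_i\Bigr\|\qquad\text{for all }\alpha\in\R^J.
\end{equation}
In particular, $s_k(K(x_1,\dots,x_m))\le2\beta_k(X)$ if all the points lie in $\ball_X$.

\subsection{From Radon to Carath\'eodory}

\begin{proof}[Proof of Theorem~\ref{thm:radon}]
Let $x=\sum_i\lambda_ix_i$ be a convex combination of distinct points $x_1,\dots,x_m\in Q$, and let $K:=K(x_1,\dots,x_m)$. For $|J|=k$ the hypothesis provides $\alpha\in\R^J$ with $\norm\alpha_1=2$ and $\norm{\sum_{i\in J}\alpha_ix_i}\le\varepsilon$. Thus $s_k(K)\le\varepsilon$ by \eqref{eq:width}. The vector $w$ from Theorem~\ref{thm:main} satisfies $\norm{\sum_iw_ix_i-x}\le(1+\eta)\varepsilon$.
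\end{proof}

We have not tried to optimize $C_\eta$. Lemma~\ref{lem:edges} suggests the following exact form of Theorem~\ref{thm:main}, which would contain Carath\'eodory's theorem with the right number of points.

\begin{Problem}
Let $K$ and $\lambda$ be as in Theorem~\ref{thm:main}, and let $n\ge k$. Is there always an $n$-sparse $w$ with $\iprod{w-\lambda}{f}\le\frac{n}{n-k+1}\,s_k(K)$ for all $f\in K$?
\end{Problem}

\subsection{Equal weights}

The sequence $R_k(X)$ requires equal weights, so we have to round.

\begin{lem}\label{lem:equal}
There is an absolute constant $C'$ such that for every Banach space $X$ and every $k\ge1$,
\[
\frac12\,\beta_{2k}(X)\ \le\ R_k(X)\ \le\ \frac{C'}k\sum_{j=1}^k\beta_j(X).
\]
\end{lem}

\begin{proof}
Suppose that $x_1,\dots,x_{2k}\in\ball_X$ satisfy $\norm{\sum\alpha_ix_i}\ge\beta\norm\alpha_1$ for all $\alpha$. Let $\bar x$ be their average, and let $Q:=\{(x_i-\bar x)/2:i\in[2k]\}$. Then $Q\subset\ball_X$ and $0\in\conv Q$. A $k$-sparse vector in $\R^{2k}$ is at $\ell_1$-distance at least $1$ from the uniform probability vector. Hence every convex combination of $k$ points of $Q$ has norm at least $\beta/2$. This proves the lower bound.

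For the upper bound, fix $Q\subset\ball_X$ and put $\kappa_j:=3\beta_{\max\{1,\lfloor j/C\rfloor\}}(X)$. Every point of $\conv Q$ is within $\kappa_j$ of a convex combination of at most $j$ points of $Q$. For $j\ge C$ this follows from Theorem~\ref{thm:main} and \eqref{eq:width}. For $j<C$ it is trivial, as $\kappa_j=3$.

We claim that for all integers $i\ge0$ and $0\le l\le2^i$ and every $x\in\conv Q$ there are $x_1,\dots,x_l\in Q$ with
\[
\norm{lx-(x_1+\dots+x_l)}\le2+\sum_{p=1}^i2^p\kappa_{2^{p-1}}.
\]
This is clear for $i=0$. For $i\ge1$, replace $x$ by a convex combination $\sum_jw_jy_j$ of at most $2^{i-1}$ points of $Q$. This changes $lx$ by at most $2^i\kappa_{2^{i-1}}$. Take each $y_j$ exactly $\lfloor lw_j\rfloor$ times. The fractional parts of the numbers $lw_j$ add up to an integer $l'\le2^{i-1}$, so the remainder has the form $l'x'$ with $x'\in\conv Q$. The claim follows by induction.

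Take $x=0$, $l=k$, and $i=\lceil\log_2k\rceil$. Since $\kappa_j$ is nonincreasing, we get $kR_k(X)\le2+4\sum_{j\le k}\kappa_j\le C'\sum_{j\le k}\beta_j(X)$.
\end{proof}

The two bounds have the same order when, for example, $\beta_k(X)$ is of order $k^{-c}$ for some $c\in(0,1)$. They need not match in general.

\begin{Problem}
Determine $R_k(X)$, up to absolute constants, for every Banach space $X$.
\end{Problem}

\section{Helly-type results and problems}

\subsection{The Helly sequence}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
We start with the upper bound. Let $F_1,\dots,F_m\subset X$ be convex sets. Suppose that for every nonempty $J\subset[m]$ with $|J|\le Ck$ there is a point $x_J\in\ball_X\cap\bigcap_{i\in J}F_i$. Let $M\subset\ball_X$ be the convex hull of all the points $x_J$, and let $M_i:=\conv\{x_J:J\ni i\}\subset F_i$. These sets are compact. It suffices to bound
\[
r:=\min_{x\in M}\max_{i\in[m]}\dist(x,M_i),
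\]
and we may assume that $r>0$.

The number $r$ is the distance in $\ell_\infty^m(X)$ between the convex sets $\{(x,\dots,x):x\in M\}$ and $M_1\times\dots\times M_m$. By the Hahn--Banach theorem, there are a probability vector $\lambda$ and functionals $\phi_i\in\ball_{X^*}$ such that, with $c_i:=\max_{M_i}\phi_i$,
\[
\sum_i\lambda_i(\phi_i(x)-c_i)\ge r\qquad\text{for all }x\in M.
\]
Consider the body $K:=\{(c_i-\phi_i(x))_{i\in[m]}:x\in M\}$. Since $M\subset\ball_X$, (F1) gives $s_k(K)\le2\beta_k(X^*)$. Let $w$ be given by Theorem~\ref{thm:main} with $\eta=1/2$, let $J$ be its support, and let $f\in K$ be the point corresponding to $x_J$. Then $\iprod wf\ge0$ and $\iprod\lambda f\le-r$. Hence
\[
r\le\iprod{w-\lambda}{f}\le\tfrac32\,s_k(K)\le3\beta_k(X^*).
\]

For the lower bound, let $0<\beta<\beta_{2k}(X^*)$. By separation, there are $\phi_1,\dots,\phi_{2k}\in\ball_{X^*}$ such that the image of $\ball_X$ under $x\mapsto(\phi_i(x))_i$ contains $[-\beta,\beta]^{2k}$. Let $\bar\phi$ be their average, and put $F_i:=\{x:(\phi_i-\bar\phi)(x)\ge\beta\}$. Given $J$ with $|J|=k$, choose $x\in\ball_X$ with $\phi_i(x)=\beta$ for $i\in J$ and $\phi_i(x)=-\beta$ otherwise. Then $\bar\phi(x)=0$, so $x\in\bigcap_{i\in J}F_i$. On the other hand, every $x\in X$ satisfies $(\phi_i-\bar\phi)(x)\le0$ for some $i$. As $\norm{\phi_i-\bar\phi}\le2$, this gives $\dist(x,F_i)\ge\beta/2$.
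\end{proof}

\begin{rem}
The Helly sequence can drop abruptly even in infinite dimensions. Let $d$ be even and $X=\ell_\infty^d\oplus_\infty\ell_2$, so that $X^*=\ell_1^d\oplus_1\ell_2$ and $\beta_d(X^*)=1$. Given $y_1,\dots,y_{2d}\in\ball_{X^*}$, the coefficient vectors that annihilate their $\ell_1^d$-components form a subspace of dimension at least $d$. A standard Gaussian vector $\alpha$ in this subspace satisfies $\mathbb E\norm{\sum\alpha_iy_i}\le\sqrt{2d}$ and $\mathbb E\norm\alpha_1\ge3d/4$. Hence $\beta_{2d}(X^*)\le2/\sqrt d$, and
\[
r_{d/2}(X)\ge\tfrac12,\qquad r_{2Cd}(X)\le6/\sqrt d.
\]
The type $p$ constant of $X^*$ is at least $d^{1-1/p}$, so the estimates based on type give only a constant at $k=2Cd$.
\end{rem}

\subsection{The Euclidean rate}

The next lemma is a variant of Pajor's volumetric description of weak type $2$ \cite{Paj}. We include a short proof.

\begin{lem}\label{lem:weak}
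A Banach space $Y$ has weak type $2$ if and only if $\beta_k(Y)=O(k^{-1/2})$.
\end{lem}

\begin{proof}
Suppose that $Y$ has weak type $2$, and let $E\subset Y$ be $k$-dimensional. The Banach--Mazur distance from $E$ to $\ell_1^k$ equals that from $E^*$ to $\ell_\infty^k$, which is at least $\vr(\ell_\infty^k)/\vr(E^*)$. The numerator has order $\sqrt k$, and the denominator is bounded by Proposition~\ref{prp:weak}(i).

Conversely, suppose that $\beta_k(Y)\le A/\sqrt k$ for all $k$. Then $Y$ does not contain the spaces $\ell_1^k$ uniformly. Let $E\subset Y^*$ have dimension $d$, and identify $E$ with $\R^d$ so that its ellipsoid of maximal volume is the Euclidean unit ball. By the Dvoretzky--Rogers lemma, there are contact points $u_1,\dots,u_d$ with
\[
|\det(u_1,\dots,u_d)|\ge\sqrt{d!/d^d}\ge e^{-d/2}.
\]
Each functional $\iprod{u_i}{\cdot}$ has norm one on $E$. Since $E^*$ is a quotient of $Y$, this functional is the evaluation at $2y_i$ for some $y_i\in\ball_Y$. Thus the body $K:=K(y_1,\dots,y_d)$ satisfies
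\[
\vol(K)\ge2^{-d}e^{-d/2}\vol(\ball_E),\qquad s_k(K)\le2A/\sqrt k.
\]
Let $W_j:=\max_{|J|=j}v_J(K)$. Lemma~\ref{lem:edges} with $k=\lceil j/2\rceil$ gives $W_j\le2s_k(K)W_{j-1}\le6Aj^{-1/2}W_{j-1}$. Hence $\vol(K)=W_d\le(6A)^d/\sqrt{d!}$, and so $\vr(E)=O(A)$. It remains to apply Proposition~\ref{prp:weak}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Lemma~\ref{lem:equal}, $R_k(X)=O(k^{-1/2})$ if and only if $\beta_k(X)=O(k^{-1/2})$. By Theorem~\ref{thm:helly} and monotonicity, $r_k(X)=O(k^{-1/2})$ if and only if $\beta_k(X^*)=O(k^{-1/2})$. Now (i) and (ii) follow from Lemma~\ref{lem:weak}, and (iii) follows from Proposition~\ref{prp:weak}(ii).
\end{proof}

\subsection{Regression and quantum feasibility}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Let $r$ be the $\ell_\infty$-distance from $b$ to $K$. We may assume that $r>0$. By separation, there are a probability vector $\lambda$ and signs $\epsilon_i$ such that $\iprod\lambda z\le-r$ for all $z$ in the body
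\[
K':=\{(\epsilon_i(b_i-f_i))_{i\in[m]}:\ f\in K\}.
\]
Clearly $s_k(K')=s_k(K)$. Let $w$ be given by Theorem~\ref{thm:main} for $K'$ and $\lambda$. A solution of the inequalities indexed by the support of $w$ gives $z\in K'$ with $\iprod wz\ge-t$. Therefore $r-t\le\iprod{w-\lambda}{z}\le(1+\eta)s_k(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
For the upper bound, let $K$ be the set of vectors $(\mathrm{Tr}(A_i\rho))_{i\in[m]}$, where $\rho$ runs over the density matrices. Suppose that $|J|=k$ and that $P_JK$ contains a cube of side $s$ with center $c$. Then $|c_i|\le1$, and the contractions $(A_i-c_i\mathrm{Id})/2$, $i\in J$, show that $\gamma(k,d)\ge s/4$. Thus $s_k(K)\le4\gamma(k,d)$, and Theorem~\ref{thm:regression} with $\eta=1/2$ gives $h(Ck,d)\le6\gamma(k,d)$.

For the lower bound, let $A_1,\dots,A_{2k}$ attain $\gamma:=\gamma(2k,d)$, and let $\bar A$ be their average. By (F2), every point of $[-\gamma,\gamma]^{2k}$ has the form $(\mathrm{Tr}(A_i\rho))_i$ for some density matrix $\rho$. Consider the contractions $A_i':=(A_i-\bar A)/2$ and the equations $\mathrm{Tr}(A_i'\rho)=\gamma/2$. Any $k$ of them are solved by a density matrix with $\mathrm{Tr}(A_i\rho)=\gamma$ on the chosen indices and $\mathrm{Tr}(A_i\rho)=-\gamma$ on the others. Since $\sum_iA_i'=0$, every density matrix violates one of the equations by at least $\gamma/2$.
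\end{proof}

Our argument proves the existence of a sparse vector but gives no efficient way to find it.

\begin{Problem}
Given $\lambda$, $k$, and a separation oracle for $K$, can one find in polynomial time an $O(k)$-sparse vector $w$ with $\max_{f\in K}\iprod{w-\lambda}{f}=O(s_k(K))$, up to a prescribed numerical precision?
\end{Problem}

\end{document}
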